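# Spectral Singularities of Quantum Dot Networks at Finite Conductance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We locate the singularities of the two-level structure factor of a finite network of quantum dots at arbitrary conductance. The dots are GUE matrices, taken at the band center in the limit of infinite size, and are joined by tunnel junctions and by channels of any transparency. At positive times singularities occur only at Heisenberg times of subnetworks. A set of $m$ dots contributes a jump in the derivative of order $2m-1$. The jump is proportional to the square of the spanning-tree polynomial of the set and to the probability of total reflection at its boundary. For a connected network it follows that the leading Heisenberg-time singularity predicted by the Andreev–Altshuler determinant has no corrections in the inverse conductance. For generic level spacings and no perfectly open channel, the two-level correlator determines the graph of the network. Among such networks made of tunnel junctions it determines every conductance.

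---

A chaotic conductor has two natural time scales: the time a particle needs to explore it, and the Heisenberg time, at which individual levels are resolved. Their ratio is measured by the conductance $g$. At $g=\infty$ the level statistics are those of a random matrix and retain no memory of the sample. Here we ask which singularities in time the level correlations have at finite $g$, and how much of the sample can be read from them.

Let $\rho(E)={\rm Tr}\,\delta(E-H)$, with energy in units of the mean level spacing. The two-level correlator and the structure factor are

$$R(s)=\langle\rho(E+s)\rho(E)\rangle-1,\qquad S(\tau)=\int ds\,e^{i\tau s}R(s).\tag{1}$$

For the Gaussian unitary ensemble (GUE), $S=\min\{|\tau|/2\pi,1\}$ has a cusp at the Heisenberg time $\tau=2\pi$. Andreev and Altshuler [1] traced this cusp to a second stationary point of Efetov's $\sigma$-model [2]. For $g,s\gg1$ that point contributes

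$$R_{\rm osc}(s)=\frac{\cos2\pi s}{2\pi^2s^2}\prod_{\epsilon_\mu\ne0}\frac{\epsilon_\mu^2}{s^2+\epsilon_\mu^2},\tag{2}$$

where $\epsilon_\mu$ are the eigenvalues of the diffusion operator. They concluded that diffusion smooths the cusp, and suggested that a classical spectral determinant governs nonuniversal level statistics in general. Equation (2) was later obtained from periodic orbits [3] and from replicas [4], and was tested numerically on coupled GUE blocks [5]. It is an approximation for large $g$. The singularities of $S$ at fixed $g$ depend on the limit $s\to\infty$, which it does not control.

At finite coupling, exact expressions are known for GUE blocks mixed by one homogeneous random perturbation [6–8], and Ref. [8] points out the role of the Heisenberg time of a single block. These models have no spatial structure. For equal blocks on a lattice with Gaussian couplings, M. and T. Shcherbina [9] proved convergence to the $\sigma$-model and analyzed the one-dimensional case as $g\to\infty$. To our knowledge the singularities of $S$ for a general network have not been studied.

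In this Letter we find them for a network $V=\{1,\dots,n\}$ of dots with broken time-reversal symmetry. Dot $i$ has Heisenberg time $\tau_i>0$, and $\sum_i\tau_i=2\pi$. The contact between dots $i\neq j$ consists of a tunnel junction of conductance $c_{ij}=c_{ji}\ge0$ and of finitely many channels $k\in ij$, possibly none. Channel $k$ has transmission $T_k=4\gamma_k/(1+\gamma_k)^2$, where $0<\gamma_k\le1$.

Dot $i$ carries $N_i$ bulk orbitals and one more orbital for each channel that ends on it. The Hamiltonian is

$$H=K^{-1/2}(h+\Gamma)K^{-1/2}.\tag{3}$$

The diagonal matrix $K$ equals $K_i=\tau_i/2N_i$ on dot $i$. The symmetric matrix $\Gamma$ has entry $\sqrt{\gamma_k}$ between the two ends of channel $k$ and vanishes otherwise. The matrix $h$ is centered, Gaussian and Hermitian. For orbitals $p\in i$ and $p'\in j$ its only nonzero covariances are

$$\langle h_{pp'}h_{p'p}\rangle=J_{ij},\qquad J_{ii}=\frac1{N_i},\qquad J_{ij}=\frac{c_{ij}}{4N_iN_j}\quad(i\ne j).$$

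We let all $N_i\to\infty$ with the other parameters fixed.

The Landauer conductance of a contact and its probability of total reflection are

$$g_{ij}=c_{ij}+\sum_{k\in ij}T_k,\qquad r_{ij}=e^{-c_{ij}}\prod_{k\in ij}(1-T_k).$$

For $A\subset V$ put $\tau_A=\sum_{i\in A}\tau_i$ and $r_A=\prod_{i\in A,\,j\notin A}r_{ij}$. The diffusion operator of $A$, cut off from the other dots, is $(D_Af)_i=\tau_i^{-1}\sum_{j\in A}g_{ij}(f_i-f_j)$. For $A\neq\emptyset$ let $\Pi_A$ be the product of its eigenvalues with one zero omitted. By the matrix-tree theorem,

$$\Pi_A=\frac{\tau_A}{\prod_{i\in A}\tau_i}\ \sum_{\text{spanning trees of }A}\ \prod_{ij\in\text{tree}}g_{ij}.\tag{4}$$

Thus $\Pi_A=1$ for a single dot, and $\Pi_A>0$ exactly when $A$ is connected.

**Theorem.** *For every such network, $\langle\rho(E)\rangle\to1$ and $\langle\rho(E)\rho(E')\rangle\to1+R(E-E')$ as distributions. The structure factor is even and continuous, and for $\tau\ge0$*

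$$S(\tau)=\sum_{A\subset V}\theta(\tau-\tau_A)\,f_A(\tau-\tau_A),\tag{5}$$

*where $\theta$ is the indicator of $[0,\infty)$ and each $f_A$ is smooth on $[0,\infty)$. For $|A|=m\ge1$,*

$$f_A(t)=\frac{(-1)^m}{2\pi}\,r_A\,\Pi_A^2\,\frac{t^{2m-1}}{(2m-1)!}+O(t^{2m}).\tag{6}$$

*If there are only tunnel junctions, all $f_A$ can be chosen entire. In every case $R$ is smooth for $s\ne0$, and as $s\to\infty$ it has the asymptotic expansion*

$$R(s)\sim\frac1\pi\,{\rm Re}\sum_{A\subset V}e^{i\tau_As}\sum_{k\ge0}\frac{f_A^{(k)}(0)}{(-is)^{k+1}}.\tag{7}$$

By Eq. (6), the contribution of a nonempty $A$ to Eq. (7) is

$$r_A\,\Pi_A^2\,\frac{\cos\tau_As}{2\pi^2s^{2m}}+O(s^{-2m-1}).\tag{8}$$

Only $A=V$ has $\tau_A=2\pi$, and $r_V=1$. Hence in a connected network $S$ has $2n-2$ continuous derivatives at the Heisenberg time, and the next one jumps by

$$\frac{(-1)^n}{2\pi}\prod_{\epsilon_\mu\neq0}\epsilon_\mu^2,\tag{9}$$

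where $\epsilon_\mu$ are the eigenvalues of $D_V$. This is precisely the jump that Eq. (2) would give. It is exact at every conductance, even for contacts with a single channel.

The terms with $\emptyset\ne A\ne V$ are absent from Eq. (2). They make it possible to recover the sample.

**Corollary.** *Suppose that all $T_k<1$ and that the numbers $\tau_i$ and $\tau_i+\tau_j$ $(i<j)$ are pairwise distinct. Then any network with the same $R$ has, after relabeling, the same $n$, the same $\tau_i$ and the same ratios $g_{ij}/r_{ij}$, and hence the same graph. The two networks coincide if both have only tunnel junctions, or if both have no tunnel junctions and at most one channel per contact.*

Indeed, by Eqs. (5) and (6), $S'$ jumps at $\tau>0$ by $-\sum_{i:\tau_i=\tau}r_{\{i\}}/2\pi$. The second network therefore has a dot with each Heisenberg time $\tau_i$ of the first. These times add up to $2\pi$, so it has no other dots, and it has the same $r_{\{i\}}>0$.

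At $\tau_i+\tau_j$ no single dot and no other pair is involved, and larger sets contribute $O(t^5)$. Since $r_{\{i,j\}}=r_{\{i\}}r_{\{j\}}/r_{ij}^2$, the jump of $S'''$ there is

$$\frac{r_{\{i\}}r_{\{j\}}}{2\pi}\Big(\frac1{\tau_i}+\frac1{\tau_j}\Big)^2\Big(\frac{g_{ij}}{r_{ij}}\Big)^2 .$$

This fixes $g_{ij}/r_{ij}$. The ratio equals $ce^{c}$ for a junction and $T/(1-T)$ for one channel. Both functions are strictly increasing, which proves the Corollary.

We now prove the Theorem. We first obtain the $\sigma$-model as a limit, then split it exactly into $2^n$ terms, and finally evaluate the leading singularity of each term. The first step adapts the method of Fyodorov [10] and the coordinates of Ref. [9]. We give it in full because we need unequal dots and channels.

Consider

$$Z=\Big\langle\frac{\det(w_1-H)\det(w_2-H)}{\det(z_1-H)\det(z_2-H)}\Big\rangle,\qquad {\rm Im}\,z_1>0,\quad {\rm Im}\,z_2\neq0 .$$

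Put $\eta={\rm diag}(1,{\rm sgn\,Im}\,z_2)$, $\hat z={\rm diag}(z_1,z_2)$, $\hat w={\rm diag}(w_1,w_2)$ and $\hat E=\hat z\oplus\hat w$. All estimates below are locally uniform in $z$ and $w$.

Attach to each orbital a supervector $\Psi_p=(\phi_p,\psi_p)$ with commuting components B1, B2 and anticommuting components F1, F2. Set $\bar\phi=\phi^\dagger\eta$ and ${\rm Str}={\rm tr}_B-{\rm tr}_F$. Up to the factor $(\det\eta)^{\dim H}$, the ratio of determinants is the Gaussian integral of $\exp[-i\bar\Psi(h+\Gamma-K\hat E)\Psi]$. Averaging over $h$ gives

$$\exp\Big(-\tfrac12\sum_{i,j}J_{ij}\,{\rm Str}\,M_iM_j\Big),\qquad M_i=\sum_{p\in i}\Psi_p\bar\Psi_p .$$

We decouple every block of $M_i$ except the boson-boson one. To do so we integrate $\exp(\frac12\sum J^{-1}_{ij}{\rm Str}\,Q'_iQ'_j-\sum{\rm Str}\,Q'_iM_i)$ over supermatrices $Q_i'$ with zero boson-boson block and Hermitian fermion-fermion block $X_i$. For large $N_i$ the matrix $J$ is positive definite, and $J^{-1}={\rm diag}(N_i)-c/4+o(1)$, with $c_{ii}=0$. The integrand is a polynomial in $X$ times a Gaussian, so we may shift $X_i\to X_i+iK_i\hat w$.

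We fill the empty block by setting

$$Q_i=\begin{pmatrix}B_i&\bar\sigma_i\\ \sigma_i&X_i\end{pmatrix},\qquad B_i=\frac1{N_i}\sum_{\text{bulk }p\in i}\phi_p\bar\phi_p,\qquad B_i\eta>0 .$$

Each bulk $\psi_p$ integrates to $\det X_i\,\exp(\bar\phi_p\bar\sigma_iX_i^{-1}\sigma_i\phi_p)$. Wishart's formula converts the bulk $\phi$ integral into an integral over $B_i$. The result is

$$Z=C_N\int\mathcal W_N\prod_id\mu_{N_i}(Q_i),\tag{10}$$

$$d\mu_N=(\det X)^N(\det B)^{N-2}\,e^{2N-\frac N2{\rm tr}(X^2+B^2)+N{\rm tr}(\bar\sigma\sigma+B\bar\sigma X^{-1}\sigma)}\,dX\,dB\,d\bar\sigma\,d\sigma .$$

Apart from the $n$th power of a numerical constant, $C_N$ equals $(\det J)^2\prod_ie^{-2N_i}N_i^{2N_i}/[(N_i-1)!(N_i-2)!]$. By Stirling's formula $C_N$ tends to the $n$th power of a numerical constant. The remaining factor is

$$\mathcal W_N=e^{\frac i2\sum_i\tau_i{\rm Str}\hat EQ_i-\frac14\sum_{i<j}c_{ij}{\rm Str}\,Q_iQ_j+\varepsilon_N}\int d\Psi\;e^{-\sum_i\sum_{p\in i}\bar\Psi_pQ_i\Psi_p-i\bar\Psi\Gamma\Psi-\varepsilon'_N},$$

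where $p$ now runs over channel ends only. Here $\varepsilon_N$ is a polynomial of degree two in $Q'$ whose coefficients tend to zero. Writing $\beta_i=\sum_{p\in i}\phi_p\bar\phi_p$ for the sum over channel ends, we have

$$\varepsilon_N'=\sum_{i\ne j}J_{ij}N_i\,{\rm tr}\,B_i\beta_j+\tfrac12\sum_{i,j}J_{ij}\,{\rm tr}\,\beta_i\beta_j-i\sum_iK_i\,{\rm tr}\,\hat z\beta_i .$$

Its coefficients also tend to zero. Since ${\rm tr}(\phi\bar\phi\,\phi'\bar\phi')=|\bar\phi\phi'|^2$, we have ${\rm Re}\,\varepsilon'_N\ge0$ and ${\rm tr}\,B_iB_j\ge0$. Therefore $\mathcal W_N\to e^{\frac i2\sum\tau_i{\rm Str}\hat EQ_i}\,W$ pointwise, with

$$W=\prod_{i<j}\Big[e^{-\frac14c_{ij}{\rm Str}\,Q_iQ_j}\prod_{k\in ij}{\rm Sdet}(\gamma_k+Q_iQ_j)^{-1}\Big].\tag{11}$$

Contact weights of this form are familiar from transport theory [2,11].

To take the limit of the integral, write $Q=\mathcal U\hat Q\,\mathcal U^{-1}$ with $\mathcal U=U_B\oplus U_F$, $U_B^\dagger\eta U_B=\eta$ and $U_F\in U(2)$. We choose $\mathcal U$ so that the commuting blocks of $\hat Q$ are diagonal, with entries $b_1>b_2$ and $x_1>x_2$. The $b_l$ have the signs of $\eta$. Up to a constant, $d\mu_N$ becomes the Haar measure $d\mathcal U$ times the density

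$$\omega(x_1)\omega(x_2)\omega(b_1)\omega(b_2)\,\frac{(x_1-x_2)^2(b_1-b_2)^2}{(x_1x_2b_1b_2)^2}\prod_{a,l=1}^2\big[x_a+N(x_a+b_l)\bar\sigma_{la}\sigma_{al}\big],\tag{12}$$

where $\omega(y)=y^Ne^{N(1-y^2)/2}$.

Let $\varphi_N=\int\mathcal W_N\prod d\mathcal U_i$. We claim that its Grassmann coefficients, and their $(x,b)$ derivatives up to any fixed order, are bounded uniformly in $N$ by

$$C\prod_i|b_{i1}b_{i2}|^{-C}e^{C(|x_i|^2+|b_i|^2)}.\tag{13}$$

Before the integration over $\phi$ and $\mathcal U$, each of them is bounded by a polynomial times

$$\exp\Big(C\sum|x_i|^2-C^{-1}\sum{\rm tr}\,B_i\eta-\sum\bar\phi_pB_i\phi_p\Big).$$

The least eigenvalue of $\eta B$ is at least $|b_1b_2|/{\rm tr}\,B\eta$, which controls the $\phi$ integral. When $U_B$ ranges over the noncompact group, ${\rm tr}\,B\eta=(b_1-b_2)(1+2|(U_B)_{12}|^2)$ and $b_1-b_2\ge2|b_1b_2|^{1/2}$, which controls the $U_B$ integral. This proves Eq. (13). By dominated convergence, $\varphi_N$ and its derivatives also converge pointwise.

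Now integrate Eq. (12), for one dot, against a function $\varphi$ that obeys the bound (13) with three derivatives. Since $|\omega(y)|$ is maximal at $y=\pm1$, only neighborhoods of $b={\rm diag}\,\eta$ and $x=(1,1),(1,-1),(-1,-1)$ matter, up to exponentially small terms.

Each variable has width $N^{-1/2}$, so the volume is of order $N^{-2}$. Call a bracket in Eq. (12) *hard* if $x_a=b_l$ at the point considered, and *soft* if $x_a=-b_l$. A hard bracket is $O(N)$ and a soft one is $O(N^{1/2})$. Each coincidence $x_1=x_2$ or $b_1=b_2$ costs $N^{-1}$. There are three cases.

a) *Two coincidences.* Then $\eta=1$. At $x=(1,1)$ all brackets are hard, and we get a constant times $\varphi(\hat Q=1)$, with error $O(N^{-1/2})$. At $x=(-1,-1)$ all are soft, and the contribution is $O(N^{-2})$.

b) *One coincidence.* Two brackets are hard and two are soft, so the count gives $O(1)$. However, the leading term is proportional to

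$$\int(y_1-y_2)^2(y_1+y_3)(y_2+y_3)\,e^{-|y|^2}d^3y=0 .$$

The contribution is thus $O(N^{-1/2})$.

c) *No coincidence.* Then $x=b=(1,-1)$. The soft pairs $(x_2,b_1)$ and $(x_1,b_2)$ are disjoint. For each of them, with $\partial=\partial_x+\partial_b$, we integrate by parts using

$$N(x+b)\,\omega(x)\omega(b)=\frac{xb}{1-xb}\,\partial[\omega(x)\omega(b)].$$

At $x=-b=\pm1$ the operator $\partial$ annihilates functions of $xb$. Up to $O(N^{-1/2})$, the soft bracket divided by $(xb)^2$ therefore acts on the other factors as $x(1+\frac x2\bar\sigma\sigma\partial)$. It shifts both $x$ and $b$ by $\frac x2\bar\sigma\sigma$. The hard brackets supply $N^2(x_1+b_1)(x_2+b_2)$ and set their own Grassmann variables to zero in $\varphi$.

In case c) put $\bar\sigma_{12}=2\bar\xi_1$, $\sigma_{21}=-2\xi_1$, $\bar\sigma_{21}=-2\bar\xi_2$, $\sigma_{12}=2\xi_2$. Then $\varphi$ is evaluated at the matrix $\hat Q$ that equals $q(\xi_1)$ on (B1, F2) and $-q(\xi_2)$ on (B2, F1), where

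$$q(\xi)=\begin{pmatrix}1+2\bar\xi\xi&2\bar\xi\\-2\xi&-1+2\bar\xi\xi\end{pmatrix},\qquad q^2=1.\tag{14}$$

With $\nu_a=\bar\xi_a\xi_a$ and $\nu=\nu_1+\nu_2$, the weight $(x_1-x_2)^2(b_1-b_2)^2(x_1+b_1)(x_2+b_2)$ becomes a constant times

$$(1-\nu^2)^2\,[1-(\nu_1-\nu_2)^2]=1-\nu^2 .$$

The errors in a)–c) depend on $\varphi$ only through the bound (13), so we can apply the result to one dot after another. For $\eta=1$ this gives

$$Z\to e^{i\pi(z_1+z_2-w_1-w_2)},\tag{15}$$

where the constant is fixed by $Z=1$ at $w=z$.

For $\eta={\rm diag}(1,-1)$ put $\zeta=-i(z_1-z_2)$, $w_1=z_1+i\alpha_1$ and $w_2=z_2-i\alpha_2$. Normalize $\int d\xi\,\nu_1\nu_2=1$. Normalize $d\mathcal U$ so that $u=|(U_B)_{12}|^2\in[0,\infty)$ and $v=|(U_F)_{12}|^2\in[0,1]$ have Lebesgue measure. The diagonal entries of $Q$ are

$$B_{11}=1+2\nu_1+2(1+\nu)u,\qquad B_{22}=-1-2\nu_2-2(1+\nu)u,$$

$$X_{11}=1-2\nu_2-2(1-\nu)v,\qquad X_{22}=-1+2\nu_1+2(1-\nu)v .$$

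Restoring the dot index, with $\nu_i=\nu_{i1}+\nu_{i2}$, we obtain $e^{-\pi(\alpha_1+\alpha_2)}Z\to\Sigma(e^{-\zeta\tau})$. Here the distribution $\Sigma$ acts on a function $\chi(\tau)$ by

$$\Sigma(\chi)=\int\chi(\ell)\,e^{-\alpha_1\ell_1-\alpha_2\ell_2}\,W\prod_i(1-\nu_i^2)\,d\xi_i\,d\mathcal U_i,\tag{16}$$

$$\ell=\sum_i\tau_i[\nu_i+(1+\nu_i)u_i+(1-\nu_i)v_i],\qquad \ell_a=\sum_i\tau_i[\nu_i-\nu_{ia}+(1-\nu_i)v_i].$$

The constant in front is the $n$th power of a number that does not depend on the network. That number is 1, because for one dot and $\alpha=0$ the integral is $\int d\xi\,(e^{-2\pi\zeta\nu}-e^{-2\pi\zeta})/(2\pi\zeta)^2=1$.

Next we record the regularity of the integrand. Average $W$ over right multiplication of each $\mathcal U_i$ by diagonal unitary matrices. This leaves a polynomial in the $\nu_{ia}$ whose coefficients depend only on $\mathsf b_i=U_{Bi}\eta U_{Bi}^{-1}$ and $\mathsf x_i=U_{Fi}\eta U_{Fi}^{-1}$. Each coefficient is

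$$\exp\Big[-\tfrac14\sum_{i<j}c_{ij}\,{\rm tr}(\mathsf b_i\mathsf b_j-\mathsf x_i\mathsf x_j)\Big]$$

times a polynomial in the entries of $\mathsf b,\mathsf x$ and in the quantities $(1+\gamma_k^2+\gamma_k{\rm tr}\,\mathsf b_i\mathsf b_j)^{-1}$. Here ${\rm tr}\,\mathsf b_i\mathsf b_j\ge2$.

Averaging also over left multiplication gives a function $\bar W(u,v,\nu)$. In a power series in the off-diagonal entries, this average retains only powers of $\mathsf b_{12}\mathsf b_{21}=-4u(1+u)$ and $\mathsf x_{12}\mathsf x_{21}=4v(1-v)$. The diagonal entries are linear in $u$ and $v$. Thus $\bar W$ is analytic in $(u,v)$ up to and including the boundary, and it is entire if there are no channels.

To control large $u$, write $u_i=\sinh^2(\vartheta_i/2)$. At fixed phases, $\frac12{\rm tr}\,\mathsf b_i\mathsf b_j$ is a convex combination of $\cosh(\vartheta_i\pm\vartheta_j)$, so it bounds all of its own $\vartheta$ derivatives. Since $u\partial_u=\tanh(\vartheta/2)\partial_\vartheta$, every coefficient of $\bar W$ obeys

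$$\Big|\Big(\sum_iu_i\partial_{u_i}\Big)^k\bar W\Big|\le C_k(1+|u|)^M,\tag{17}$$

with $M$ independent of $k$.

The $\xi$ integrals turn Eq. (16) into a finite sum of terms $\int F(u,v)\,\chi^{(j)}\big(\sum\tau_i(u_i+v_i)\big)\,du\,dv$, with $F$ obeying Eq. (17). Hence $\Sigma$ is tempered and supported on $[0,\infty)$. For $\tau>2\pi$, the image of $F\,du\,dv$ on the time axis has density $\int dv\,t^{n-1}\int F(ty,v)\,dy$. Here $t=\tau-\sum\tau_iv_i$ and $y$ ranges over a fixed simplex. It follows that

$$|\Sigma^{(k)}(\tau)|\le C_k\,\tau^{M+n-1-k}\qquad(\tau\ge4\pi),\tag{18}$$

and the same holds for the $\alpha$ derivatives of $\Sigma$.

We come to the main step. Let $\chi$ have compact support. Extend $\bar W$ smoothly to all $v_i\ge0$, using the entire extension if there are no channels. At every dot write

$$\int_0^1dv_i=\int_0^\infty dv_i-\int_1^\infty dv_i .$$

Such signed decompositions into cones are standard for Duistermaat–Heckman measures [12]. This one gives $\Sigma=\sum_A\Sigma_A$, where $A$ is the set of dots at which the second integral is chosen. In $\Sigma_A$ substitute

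$$u_i=\frac{u_i'}{1+\nu_i},\qquad v_i=1_A(i)+\frac{v_i'}{1-\nu_i},\qquad u_i',v_i'\ge0 .$$

This is an ordinary change of variables, because we may regard the $\nu_{ia}$ as small real numbers and $\int d\xi_i$ as $\partial_{\nu_{i1}}\partial_{\nu_{i2}}$ at zero. Its Jacobian cancels the factors $1-\nu_i^2$ in Eq. (16), and

$$\ell=\tau_A+t+\sum_{j\notin A}\tau_j\nu_j,\qquad t=\sum_i\tau_i(u'_i+v'_i).$$

The Grassmann variables of the dots in $A$ have dropped out of $\ell$. With $m=|A|$, at most $2(n-m)$ derivatives can therefore fall on $\chi$:

$$\Sigma_A(\chi)=(-1)^m\sum_{k=0}^{2(n-m)}\int G_k(u',v')\,\chi^{(k)}(\tau_A+t)\,du'dv' .$$

The functions $G_k$ are smooth, and entire if there are no channels. The image of $G_k\,du'dv'$ under $t$ has density $t^{2n-1}\lambda_k(t)$ on $t\geq0$. The function $\lambda_k$ is an integral of $G_k(ty)$ over $y$ in a fixed simplex, so it has the same regularity, and

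$$\lambda_k(0)=\frac{G_k(0)}{(2n-1)!\,\prod_i\tau_i^2}.$$

Now integrate by parts in $t$. A boundary term arises only for $A=\emptyset$ and $k=2n$. It equals $\chi(0)$ and is independent of $\alpha$. Apart from this term, $\Sigma_A$ is $\theta(t)$ times a smooth function of $t=\tau-\tau_A$, entire if there are no channels. For $m\ge1$ the largest $k$ gives the lowest power:

$$\Sigma_A(\tau_A+t)=\frac{(-1)^m\,I_A}{\prod_{i\in A}\tau_i^2}\,\frac{t^{2m-1}}{(2m-1)!}+O(t^{2m}).\tag{19}$$

Here $I_A=\int We^{-\alpha_1\ell_1-\alpha_2\ell_2}\prod_{i\in A}d\xi_i$, evaluated at $u=0$, $v=1_A$ and $\xi_j=0$ for $j\notin A$.

It remains to compute $I_A$. At this point the phases in $\mathcal U_i$ only rotate the $\xi_i$ and do not change the integral. We can therefore take $U_B=1$ everywhere, $U_F=1$ outside $A$, and $U_F$ equal to the exchange of F1 and F2 inside $A$. With respect to (B1, F1) $\oplus$ (B2, F2),

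$$Q_i=q(\xi_{i1})\oplus\big(-q(\xi_{i2})\big)\quad(i\in A),\qquad Q_j=1\oplus(-1)\quad(j\notin A).$$

In other words, the dots of $A$ sit at the stationary point found in Ref. [1] and the other dots sit at the standard one. Also $\ell_a=\sum_{i\in A}\tau_i(1-\nu_{ia})$. Contacts between two dots outside $A$ contribute 1 to Eq. (11).

For a contact that leaves $A$, the product $Q_iQ_j$ is $q(\xi_{i1})\oplus q(\xi_{i2})$. From Eq. (14), ${\rm Str}\,q=2$ and

$${\rm Sdet}(\gamma+q)^{-1}=\frac{\gamma-1+2\bar\xi\xi-4\bar\xi\xi/(\gamma+1)}{\gamma+1+2\bar\xi\xi}=\frac{\gamma-1}{\gamma+1}.$$

The square of this number is $1-T$, so the contact contributes exactly $r_{ij}$.

For a contact inside $A$, the product is a direct sum of two blocks of the form $q(\xi)q(\xi')=1+Y$. Put $\Omega=(\bar\xi-\bar\xi')(\xi-\xi')$. Multiplying the matrices gives ${\rm Str}\,Y=4\Omega$. The entries of $Y=q(\xi)[q(\xi')-q(\xi)]$ lie in the ideal generated by $\xi-\xi'$ and $\bar\xi-\bar\xi'$, so $Y^3=0$. The inverse $q(\xi')q(\xi)=1-Y+Y^2$ has the same supertrace as $1+Y$, so ${\rm Str}\,Y^2=8\Omega$. Consequently

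$${\rm Str}\ln(\gamma+1+Y)=\frac{4\Omega}{1+\gamma}-\frac{4\Omega}{(1+\gamma)^2}=T\,\Omega .$$

Each block thus contributes $e^{-g_{ij}\Omega}$ to Eq. (11). The integral $I_A$ is exactly Gaussian, and it depends on an internal contact only through its conductance:

$$I_A=r_A\,e^{-\tau_A(\alpha_1+\alpha_2)}\det(\alpha_1-D_A)\det(\alpha_2-D_A)\prod_{i\in A}\tau_i^2 .\tag{20}$$

Define $S=(2\pi)^{-1}\partial_{\alpha_1}\partial_{\alpha_2}\Sigma|_{\alpha=0}$ on $[0,\infty)$ and extend it evenly. The boundary term $\chi(0)$ drops out. Since $\det(\alpha-D_A)=(-1)^{m-1}\Pi_A\,\alpha+O(\alpha^2)$, Eqs. (19) and (20) give Eqs. (5) and (6).

We must still identify this $S$ with the structure factor. The limits of $Z$ are locally uniform and $Z$ is analytic, so they may be differentiated. By Eq. (15), $\langle{\rm Tr}(z-H)^{-1}\rangle\to-i\pi$ for ${\rm Im}\,z>0$, and two such traces in the same half-plane have vanishing covariance. By Eq. (16), their covariance in opposite half-planes tends to $2\pi\int_0^\infty e^{-\zeta\tau}S(\tau)\,d\tau$. Writing $\hat F(\tau)=\int F(E)e^{iE\tau}dE$, we get

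$$\langle{\rm Tr}F(H)\rangle\to\hat F(0),\qquad{\rm Cov}\big({\rm Tr}F_1(H),{\rm Tr}F_2(H)\big)\to\int\hat F_1(\tau)\hat F_2(-\tau)S(\tau)\frac{d\tau}{2\pi}\tag{21}$$

for rational functions that vanish at infinity and have no real poles.

For smooth $F$ of compact support, expand $(1+E^2)F$ in a Fourier series in $(E-i)/(E+i)$. This gives rational approximations whose errors, together with any fixed number of derivatives, are $o(1)/(1+E^2)$. The left sides of Eq. (21) are stable under this approximation because $\langle[{\rm Tr}(1+H^2)^{-1}]^2\rangle$ is bounded. The right sides are stable by Eq. (18). The two-level correlator therefore converges, and $S$ is its Fourier transform.

Finally, integrate $R(s)=\pi^{-1}{\rm Re}\int_0^\infty e^{i(s+i0)\tau}S(\tau)\,d\tau$ by parts repeatedly. The jumps at the points $\tau_A$ give the terms of Eq. (7). By Eq. (18), any fixed power of $\tau$ times a sufficiently high derivative of $S$ is integrable at infinity. This bounds the remainder and shows that $R$ is smooth for $s\ne0$. The Theorem is proved. ∎

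We close with several comments.

1) The diffusion spectrum does not determine $R$ at any finite conductance, even for identical dots. Take three of them, with tunnel conductances $(0,3c,3c)$ in one network and $(c,c,4c)$ in another. In both, $D_V$ has eigenvalues $0$, $3c/\tau_1$ and $9c/\tau_1$. With $y=e^{-c}$, the jumps of $-2\pi S'$ at $\tau=2\pi/3$ are $2y^3+y^6$ and $y^2+2y^5$. They differ by $y^2(1-y)^3(1+y)>0$ for every $c>0$. This difference is exponentially small at large $c$, so it does not conflict with the proposal of Ref. [1] read as an asymptotic statement.

2) For tunnel junctions, Eq. (5) is an exact sum over $2^n$ stationary configurations, and each term is an everywhere convergent power series in time. The short-time series $f_\emptyset$ equals $S$ on $[0,\min_i\tau_i]$. It does so on no longer interval, because $S'$ jumps at the endpoint.

3) At fixed conductance and with all $T_k<1$, the slowest decaying oscillations of $R$ are those of the individual dots, $r_{\{i\}}\cos(\tau_is)/2\pi^2s^2$. The oscillation at the level spacing of a connected network decays as $s^{-2n}$. Each added dot thus raises the order of the Heisenberg-time singularity by two, which is consistent with the smoothing found in Ref. [1] for a continuous grain.

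4) Our proof treats finite networks in the unitary class. The exactness of Eq. (9) rests on the quadratic form of the contact weights on the manifold (14), which is a lattice counterpart of the known free-fermion description of the ${\rm CP}^{0|1}$ model [13]. We make no claim about the continuum limit or about the orthogonal and symplectic classes.
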